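# Cheeger Inequalities for Multilayer Graphs: Sharp Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer graphs are often clustered by applying a spectral method to a convex combination of their layers. We determine what the spectra of these combinations certify, in the worst case, about cuts that are sparse in every layer. For $n$ nodes of equal mass and $L$ layers, let $\lambda^*$ be the largest second Laplacian eigenvalue of a convex combination, and let $\phi^*$ be the smallest worst-layer conductance of a cut. The classical Cheeger inequality gives $\phi^*=O(L\sqrt{\lambda^*})$. We prove
$$\lambda^*/2\le\phi^*=O\big(\min\{\sqrt{L\lambda^*},\ (\lambda^*\log n)^{1/3}\}\big),$$
give matching examples, and find such a cut in polynomial time. Past a critical number of layers, the dependence on $L$ therefore disappears and Cheeger's square root becomes a cube root. For the semidefinite relaxation of balanced cuts we also remove the dependence on $n$, at a cost that is doubly logarithmic in $L$ and again optimal.

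## I. Introduction

A multilayer graph records several kinds of relations on one set of nodes [1]. Its layers may be different views of a data set, different communication channels, or snapshots of an evolving network. A standard way to learn from such data is to form a convex combination of the layer Laplacians and apply a single-layer spectral method [2]–[4].

For one layer, Cheeger's inequality justifies spectral clustering without any statistical model: a sparse cut exists exactly when the second eigenvalue is small [5], [6]. For many layers, the natural goal is a *consensus cut*, one that is sparse in each layer. An aggregated graph controls only an average over layers, and passing from the average to the worst layer costs a factor $L$. The resulting guarantee is vacuous when there are many layers. To our knowledge, it has remained open whether this loss is necessary and what the correct multilayer Cheeger inequality is.

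We answer this question in two settings. First, for conductance, we find the optimal inequality up to an absolute constant. It has a square-root regime, in which uniform layer weights suffice, and a cube-root regime, in which the number of layers is irrelevant. Both bounds are algorithmic. Second, for balanced cuts, we find the optimal inequality that does not involve the number of nodes. It loses only a constant even when $L$ is exponentially large in the inverse cut value. Its proof passes the node embedding through a Gaussian channel and uses mutual information to choose a rounding scale.

Sec. II discusses earlier work, and Sec. III defines the model. Sec. IV states the theorems. Sec. V gives the algorithm, Sec. VI gives two examples, and Sec. VII concludes. All proofs are in the supplementary material.

## II. Related Work

Convex combinations of Laplacians are used for semi-supervised learning in [2]. Zhou and Burges [3] remark that the principle behind such combinations is unclear, and they propose a normalized cut averaged over views. We use the convex layer aggregation formulation of Chen and Hero [4], whose guarantees assume random between-cluster edges. Coifman, Marshall and Steinerberger [7] study the best convex combination for arbitrary graphs. When its second eigenvalue is simple, they show that the eigenvector minimizes the worst-layer Rayleigh quotient. Their theorem concerns smooth functions rather than cuts.

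The best guarantees for consensus cuts that we know of come from applying single-layer results to the uniform aggregate. Cheeger's inequality yields worst-layer conductance $L\sqrt{2\lambda^*}$, and the algorithm of Arora, Rao and Vazirani [8] yields $O(L\sqrt{\log n})\phi^*$. Simultaneous approximation of constraint satisfaction problems is studied in [9] for a small number of instances.

The closest spectral results concern the fastest mixing Markov chain. There the second eigenvalue is maximized over *all* reweightings of one graph, and it is related to vertex expansion by a square-root inequality with a logarithmic loss [10], [11]. This corresponds to one special family of layers. Theorem 3 shows that no such inequality holds for general families.

Our proofs borrow several techniques. The use of level sets with geometrically decreasing mass is in the spirit of [12]. Cutting where few nodes lie, and using a cycle as an obstruction, both appear in work on min-max cuts [13]. The split into a heavy ball and a well-spread embedding comes from [8], [14]. Our random small sets play the role of orthogonal separators [15] and are built by correlated sampling [16]. Selecting the strength of a Gaussian channel from an information budget is familiar from stochastic localization [17]. One lower bound uses the link between noise sensitivity and Fourier concentration [18].

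## III. Multilayer Graph Model and Convex Layer Aggregation

### A. Multilayer graph model

Let $V$ be a set of $n\ge2$ nodes with a positive probability measure $\mu$. Layer $\ell\in\{1,\dots,L\}$ is a symmetric nonnegative matrix $W^{(\ell)}$ with zero diagonal, normalized so that
$$\sum_v W^{(\ell)}_{uv}\le\mu_u\qquad\text{for all }u,\ell. \tag{1}$$
For example, $\mu$ can be uniform, with each layer scaled according to its largest degree. Alternatively, $\mu_u$ can be proportional to the largest degree of $u$ in any layer. For $L=1$ the second choice gives the usual normalized Laplacian. We set
$$N=1+\ln(1/\mu_{\min}),$$
so that $N\ge1+\ln n$, with equality for uniform $\mu$.

For a scalar- or vector-valued function $F$ on $V$, define the energies
$$\mathcal E_\ell(F)=\sum_{u<v}W^{(\ell)}_{uv}\|F(u)-F(v)\|^2,\qquad \mathcal E(F)=\max_\ell\mathcal E_\ell(F),$$
and the variance $\operatorname{Var}F=\sum_{u<v}\mu_u\mu_v\|F(u)-F(v)\|^2$.

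### B. Consensus cuts

Let $\operatorname{cut}_\ell(S)=\mathcal E_\ell(\mathbf 1_S)$ and $\operatorname{cut}(S)=\max_\ell\operatorname{cut}_\ell(S)$. The worst-layer conductance is
$$\phi(S)=\frac{\operatorname{cut}(S)}{\min\{\mu(S),1-\mu(S)\}},\qquad \phi^*=\min_{\emptyset\ne S\ne V}\phi(S).$$
By (1), the edges of one layer that touch a set $S$ have total weight at most $\mu(S)$. In particular, $\phi(S)\le1$.

A *sweep* of a nonconstant function $f:V\to\mathbb R$ examines all nontrivial sets $\{f>t\}$. We write $\phi_f$ for the smallest value of $\phi$ among them.

### C. Convex layer aggregation

For a probability vector $w$ on the layers, the aggregated graph $G^w$ has weight matrix $\sum_\ell w_\ell W^{(\ell)}$. Its second Laplacian eigenvalue, relative to $\mu$, is
$$\lambda_2(w)=\min_{\operatorname{Var}f=1}\sum_\ell w_\ell\,\mathcal E_\ell(f).$$
Each energy is linear in the Gram matrix of an embedding. The Gram matrices of centered embeddings with unit variance form a compact convex set whose extreme points have rank one. The minimax theorem therefore gives
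$$\lambda^*:=\max_w\lambda_2(w)=\min\{\mathcal E(F):\ F:V\to\mathbb R^n,\ \operatorname{Var}F=1\}. \tag{2}$$
This is a semidefinite program. Taking $F$ proportional to $\mathbf 1_S$ shows that $\lambda^*\le2\phi^*$.

## IV. Worst-Case Analysis of Convex Layer Aggregation

This section contains four theorems. Theorem 1 reduces the loss in the number of layers from $L$ to $\sqrt L$. Theorem 2 removes that loss at the price of a different exponent. Theorem 3 shows that the smaller of the two bounds is optimal. Theorem 4 treats balanced cuts. We have not optimized the constants.

### A. Few layers

**Theorem 1** (square-root law). *Let $f$ be a second eigenvector of the uniformly weighted aggregate. Then*
$$\phi^*\le\phi_f\le4\sqrt{L\lambda^*}.$$

The cut comes from ordinary spectral clustering with one change: each threshold is scored by its worst layer.

### B. Arbitrarily many layers

Let $\psi^*$ be the maximum over $w$ of the single-layer conductance of $G^w$, measured with respect to $\mu$. Then $\psi^*\le\phi^*$.

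**Theorem 2** (layer-free bounds). *For any number of layers,*

(a) $\phi^*\le70\,(N\lambda^*)^{1/3}$;

(b) $\phi^*\le290\,(N\psi^*)^{1/2}$.

*In each case, a cut meeting the bound can be found in randomized polynomial time from the solution of a semidefinite program.*

Part (a) is a Cheeger inequality in which $L$ does not appear. Part (b) exchanges two quantifiers: if every aggregate has some sparse cut, then a single cut is sparse in every layer. It also gives an algorithm whose output has worst-layer conductance $O(\sqrt{N\phi^*})$.

The cube root has a simple source. Suppose a bounded function has energy at most $\lambda$ in each layer. Some threshold has only $O(\delta)$ mass within distance $\delta$ of it. By (1), the cut edges shorter than $\delta$ then weigh $O(\delta)$ in every layer at once. The longer edges weigh at most $\lambda/\delta^2$. The two terms balance at $\delta=\lambda^{1/3}$.

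### C. Phase transition in the number of layers

**Theorem 3** (tightness). *Let $n\ge64$, $L\ge1$ and $1/n\le\lambda\le1$. There is an $L$-layer graph on $n$ nodes, with uniform $\mu$, such that $\lambda^*\le\lambda$ and*
$$\phi^*\ge\frac1{4800}\min\big\{1,\ \sqrt{L\lambda},\ (\lambda\ln n)^{1/3}\big\}.$$

Throughout this range, Theorems 1–3 determine the largest possible $\phi^*$ up to an absolute constant. When $\lambda\ln n\le1$, the critical number of layers is
$$L_c=\lambda^{-1/3}(\ln n)^{2/3}.$$
Below $L_c$, the worst case grows as $\sqrt L$. Above $L_c$, additional layers cost at most a constant factor. Both the exponent $1/3$ and the factor $\ln n$ are necessary.

### D. Balanced cuts

The factor $\ln n$ in Theorem 3 is caused by sets of many different sizes. For balanced cuts, the natural relaxation is
$$\theta^*=\min\{\mathcal E(F):\ \|F(v)\|\le1\ \text{for all }v,\ \operatorname{Var}F\ge\tfrac12\}.$$
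By the minimax theorem, $\theta^*$ is the maximum over $w$ of the same relaxation for $G^w$. Using $F=\pm1$ shows that $\theta^*\le4\operatorname{cut}(S)$ whenever $\frac14\le\mu(S)\le\frac34$.

Call $S$ *balanced* if both $S$ and its complement have mass at least $1/200$. Put $H=\ln\ln(16L)$.

**Theorem 4** (balanced cuts). *There are absolute constants $C,c>0$ such that the following holds for $0<\tau\le1/3$ and*
$$d=1+\frac{H}{\ln(1/\tau)}.$$

(a) *If $\theta^*\le\tau^3/d$, then some balanced set has $\operatorname{cut}(S)\le C\tau$.*

(b) *If $L\ge1/\tau$, there is an $L$-layer graph with $\theta^*\le\tau^3/d$ in which every balanced set has $\operatorname{cut}(S)\ge c\tau$.*

Thus a balanced cut of value $O((\theta^*H)^{1/3})$ always exists, whatever the number of nodes. If $\ln L$ is at most polynomial in $1/\theta^*$, the bound is $O((\theta^*)^{1/3})$. Part (b) shows that the form of $d$ cannot be improved.

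## V. MARS: Multilayer Aggregation and Rounding by Sweeps

### A. Input data and procedure

The input is a multilayer graph and a number $T$ of trials.

> **Algorithm 1 (MARS).**
> 1. Compute a second eigenvector of the uniform aggregate.
> 2. Solve (2) to obtain an embedding $F$.
> 3. For each node $v$, form the function $\|F(\cdot)-F(v)\|$.
> 4. For $T$ independent standard Gaussian vectors $g$, form $\langle g,F(\cdot)\rangle$.
> 5. Sweep the functions from steps 1, 3 and 4. Return the set with the smallest $\phi$.

With probability at least $1-0.85^T$, the output meets the bounds of Theorems 1 and 2(a). If (2) is solved approximately, the latter bound holds with $\mathcal E(F)$ in place of $\lambda^*$.

### B. Variant with triangle inequalities

For Theorem 2(b), add to (2) the constraint that $\rho(u,v)=\|F(u)-F(v)\|^2$ obeys the triangle inequality. In step 4, let $m$ be a $\mu$-median of $\langle g,F\rangle$. Also sweep the $\rho$-distances to the sets $\{\langle g,F\rangle\le m\}$ and $\{\langle g,F\rangle\ge m\}$.

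### C. Computational complexity

Let $\tilde m$ be the total number of edges in all layers. A sweep sorts the nodes and updates $L$ running cut values, which takes $O(n\log n+\tilde m+nL)$ operations. MARS needs one eigenvector, one semidefinite program of order $n$, and $O(n+T)$ sweeps. The proof of Theorem 4(a) uses a different randomized rounding, whose running time we do not analyze.

## VI. Two Examples

### A. A cycle with one edge per layer

Place $M\ge3$ nodes of equal mass on a cycle. Let layer $j$ consist of the $j$-th edge alone, with weight $1/M$. Every nontrivial set has $\operatorname{cut}(S)=1/M$. Spacing the nodes evenly on the unit circle gives $\lambda^*,\theta^*\le4\pi^2/M^3$. Hence no bound with only logarithmic losses in $n$ and $L$ can have an exponent above $1/3$.

### B. Failure of uniform weights

Let $V=\{0,1\}^2$ with uniform $\mu$, and let $L\ge3$. Layer 1 joins nodes that differ only in the first bit, with weight $1/4$. Each other layer joins nodes that differ only in the second bit, with weight $1/(2L)$. The second eigenvector of the uniform aggregate splits on the first bit and has $\phi_f=1$. Splitting on the second bit gives $\phi=2/L$. Thus step 1 of MARS alone has no layer-free guarantee.

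## VII. Conclusion

We have determined how well convex layer aggregation certifies two-way consensus cuts in arbitrary multilayer graphs. The worst case follows a square-root law up to a critical number of layers and a layer-free cube-root law beyond it. For balanced cuts, the optimal loss that is independent of the graph size is doubly logarithmic in the number of layers. Sharp inequalities for more than two clusters remain open.

---

# Supplementary Material

### A. Proof of Theorem 1

The following lemma is used for both Theorems 1 and 2. Write
$$\mathcal T(f)=\max_\ell\sum_{u<v}W^{(\ell)}_{uv}|f(u)-f(v)|.$$

**Lemma 1.** *Let $f\ge0$ with $0<\mu(f>0)\le1/2$. Suppose that every nonempty set $\{f>t\}$ with $t\ge0$ has worst-layer conductance at least $\gamma\ge0$. Then, for all $t>0$:*

(a) $\gamma^2\sum_v\mu_vf(v)^2\le16\sum_\ell\mathcal E_\ell(f)$;

(b) $\gamma^3t^2\mu(f\ge t)\le32\,\mathcal E(f)$ *and* $\gamma^3\sum_v\mu_vf(v)^2\le32N\mathcal E(f)$;

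(c) $\gamma^2t\,\mu(f\ge t)\le4\,\mathcal T(f)$ *and* $\gamma^2\sum_v\mu_vf(v)\le4N\mathcal T(f)$.

*Proof.* We may assume $0<\gamma\le1$. Put $t_0=0$ and $m_j=\mu(f>t_j)$. While $m_j>0$, define
$$t_{j+1}=\min\{t:\ \mu(f>t)\le(1-\gamma/2)m_j\},\qquad\delta_j=t_{j+1}-t_j.$$
These thresholds are strictly increasing values of $f$, so the sequence ends at $\max f$. By minimality,
$$\mu(t_j<f<t_{j+1})\le\gamma m_j/2.$$

In some layer $\ell_j$, the set $\{f>t_j\}$ has cut weight at least $\gamma m_j$. By (1), at most $\gamma m_j/2$ of this weight touches $\{t_j<f<t_{j+1}\}$. So edges of layer $\ell_j$ with total weight at least $\gamma m_j/2$ span the whole interval $[t_j,t_{j+1}]$. It follows that
$$m_j\delta_j^2\le\frac{2\mathcal E(f)}\gamma,\qquad m_j\delta_j\le\frac{2\mathcal T(f)}\gamma,\qquad \sum_jm_j\delta_j^2\le\frac2\gamma\sum_\ell\mathcal E_\ell(f). \tag{S1}$$
The last inequality holds because the squared length of an edge is at least the sum of $\delta_j^2$ over the intervals that it spans.

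Let $a_j=\sqrt{m_j}\,\delta_j$ and $b_j=\sqrt{m_j}\,t_{j+1}$. Since $\sqrt{1-\gamma/2}\le1-\gamma/4$,
$$b_j=\sum_{i\le j}\sqrt{m_j/m_i}\;a_i\le\sum_{i\le j}(1-\gamma/4)^{j-i}a_i.$$
Hence $\|b\|_p\le(4/\gamma)\|a\|_p$ for $p=2$ and $p=\infty$. Part (a) follows from (S1) and
$$\sum_v\mu_vf(v)^2=\int_0^\infty2t\,\mu(f>t)\,dt\le2\langle a,b\rangle\le\frac8\gamma\|a\|_2^2.$$

For $t\in(t_j,t_{j+1}]$ we have $\mu(f\ge t)\le m_j$. Therefore
$$t^2\mu(f\ge t)\le b_j^2\le\frac{32\,\mathcal E(f)}{\gamma^3},\qquad t\,\mu(f\ge t)\le\sum_{i\le j}(1-\gamma/2)^{j-i}m_i\delta_i\le\frac{4\,\mathcal T(f)}{\gamma^2}.$$

Finally, suppose that $z\ge0$ satisfies $t\,\mu(z\ge t)\le A$ for all $t>0$. Then $\max z\le A/\mu_{\min}$, and so
$$\sum_v\mu_vz(v)\le\int_0^{A/\mu_{\min}}\min\{1,A/t\}\,dt=AN.$$
Taking $z=f^2$ and $z=f$ completes (b) and (c). ∎

Now let $f$ be the eigenvector in Theorem 1, with $\operatorname{Var}f=1$. Then $\sum_\ell\mathcal E_\ell(f)\le L\lambda^*$. Let $f_+$ and $f_-$ be the positive and negative parts of $f$ minus a median. Each has support of mass at most $1/2$, and their level sets give threshold cuts of $f$. Moreover,
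$$\sum_v\mu_v\big(f_+(v)^2+f_-(v)^2\big)\ge1,\qquad\mathcal E_\ell(f_+)+\mathcal E_\ell(f_-)\le\mathcal E_\ell(f).$$
Apply Lemma 1(a) with $\gamma=\phi_f$ to each nonzero part and add. This gives $\phi_f^2\le16L\lambda^*$. ∎

### B. Proof of Theorem 2

*Part (a).* Let $\operatorname{Var}F=1$ and $\mathcal E(F)=\lambda$.

*Case 1: for some node $v_0$, the set $\{u:\|F(u)-F(v_0)\|\le1/2\}$ has mass at least $1/2$.*

Put $f=(\|F-F(v_0)\|-1/2)_+$. Its support has mass at most $1/2$, and $\mathcal E(f)\le\lambda$. Since $\sum_u\mu_u\|F(u)-F(v_0)\|^2\ge1$, the triangle inequality in $L^2(\mu)$ gives $\sum_u\mu_uf(u)^2\ge1/4$. Lemma 1(b) yields $\phi_f^3\le128N\lambda$.

*Case 2: there is no such node.*

Two independent nodes $u,v\sim\mu$ then satisfy $\|F(u)-F(v)\|>1/2$ with probability above $1/2$. Let $f=\langle g,F\rangle$ for a standard Gaussian $g$, and put
$$q=\Pr_{u,v}\big(|f(u)-f(v)|\ge1/4\big).$$
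A standard normal variable exceeds $1/2$ in absolute value with probability above $0.6$. Thus $\mathbb E_g\,q\ge0.3$, and $q\ge0.1$ with probability at least $2/9$.

By a union bound, the inequalities
$$|f(u)-f(v)|^2\le4N\|F(u)-F(v)\|^2\qquad\text{for all }u,v \tag{S2}$$
fail with probability at most $\frac{n^2}2e^{-2N}<0.07$. So (S2) and $q\ge0.1$ hold together with probability at least $0.15$.

On this event, let $m$ be a median of $f$. Any pair counted by $q$ has a node with $|f-m|\ge1/8$, so these nodes have mass at least $1/20$. After changing the sign of $f$ if necessary,
$$\mu(f\ge m+1/8)\ge1/40. \tag{S3}$$
Lemma 1(b), applied to $(f-m)_+$ with $t=1/8$, gives
$$\phi_f^3\le64\cdot40\cdot32\cdot4N\lambda<70^3N\lambda.$$

*Part (b).* Add the triangle inequalities for $\rho$ to (2). Let $F$ be an optimal solution and $\lambda$ its value. The feasible Gram matrices still form a compact convex set, which contains those of all centered and normalized cut indicators. The minimax theorem gives $\lambda\le2\psi^*$. Any function $h$ that is 1-Lipschitz for $\rho$ satisfies $\mathcal T(h)\le\lambda$.

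In Case 1, take $h=(\rho(\cdot,v_0)-1/4)_+$. Its support has mass at most $1/2$, and its mean is at least $3/4$. Lemma 1(c) gives $\phi_h^2\le6N\lambda$.

In Case 2, let $h$ be the $\rho$-distance to $\{f\le m\}$. By (S2) and (S3), $h\ge1/(256N)$ on a set of mass at least $1/40$. Lemma 1(c) gives
$$\phi_h^2\le4\cdot256\cdot40\,N\lambda\le290^2N\psi^*.\qquad∎$$

### C. Proof of Theorem 3

Let $h$ be the minimum in the statement, so $h\ge n^{-1/2}$. Put
$$M=\lceil1/h\rceil,\qquad R=\lfloor\log_4n\rfloor-2,\qquad J=MR.$$
Then $R\ge\max\{1,(\ln n)/6\}$ and $M2^R\le n/2$.

*Construction.* Take disjoint blocks $B_1,\dots,B_J$ of sizes $|B_j|=2^{\lfloor(j-1)/M\rfloor}$. Put the remaining nodes, at least $n/2$ of them, in $B_{J+1}$. The block sizes are nondecreasing, and
$$\mu(B_1\cup\dots\cup B_j)\le2M\mu(B_j)\qquad(j\le J). \tag{S4}$$
Every layer contains a clique on each block $B_j$, with edge weight $1/(3n|B_j|)$. For $j\le J$, *link* $j$ is the complete bipartite graph between $B_j$ and $B_{j+1}$, with edge weight $1/(3n|B_{j+1}|)$. Layer $\ell$ contains the links with $j\equiv\ell\pmod L$. Each node meets one clique and at most two links, so (1) holds.

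*Conductance.* Let $0<\mu(S)\le1/2$, and let $x_j$ be the fraction of $B_j$ that lies in $S$. Let $S'$ be the union of the blocks with $x_j>1/2$. In each layer, the cliques contribute
$$\tfrac13\sum_j\mu(B_j)x_j(1-x_j)\ge\tfrac16\mu(S\triangle S')$$
to the cut. If $\mu(S\triangle S')\ge\mu(S)/2$, then $\phi(S)\ge1/12$.

Otherwise, $S'$ and its complement both have mass at least $\mu(S)/2$. Let $j$ be the largest index for which $S'$ separates $B_j$ from $B_{j+1}$. Either $S'$ or its complement lies in $B_1\cup\dots\cup B_j$, so (S4) gives $\mu(B_j)\ge\mu(S)/(4M)$. Since $x_j$ and $x_{j+1}$ lie on opposite sides of $1/2$, link $j$ contributes
$$\tfrac13\mu(B_j)\big[x_j(1-x_{j+1})+x_{j+1}(1-x_j)\big]\ge\tfrac16\mu(B_j).$$
In both cases $\phi(S)\ge1/(24M)\ge h/48$.

*Eigenvalue.* Let $f$ equal $f_j=2^{-j/(2M)}$ on $B_j$. For $j\le J$ we have $\frac1{2n}\le\mu(B_j)f_j^2\le\frac1n$. The cliques have zero energy, and each link has energy at most
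$$\frac1{3n}\Big(\frac{\ln2}{2M}\Big)^2\le\frac1{24nM^2}.$$
At least $J/2$ indices satisfy $j\le(J+1)/2$. For each of them,
$$(f_j-f_{J+1})^2\ge(1-2^{-1/4})^2f_j^2\ge f_j^2/40.$$
Since $\mu(B_{J+1})\ge1/2$, it follows that $\operatorname{Var}f\ge J/(320n)$. A layer has at most $J/L+1$ links, so
$$\lambda^*\le14\Big(\frac1{LM^2}+\frac1{M^3R}\Big)\le14\Big(\frac{h^2}L+\frac{6h^3}{\ln n}\Big)\le100\lambda.$$
Dividing all edge weights by 100 proves the theorem. ∎

### D. Proof of Theorem 4(a)

We use two published facts. In both, $Z$ is a standard Gaussian vector.

**Fact 1** [19]. If $\chi$ is convex and $\chi(Z)$ is integrable, then $\Pr(\chi(Z)\le\mathbb E\chi(Z))\ge1/2$.

**Fact 2** [20]. Let $X$ be a bounded random vector independent of $Z$, and let $Y_s=\sqrt sX+Z$. Put $\operatorname{mmse}(s)=\mathbb E\|X-\mathbb E[X\mid Y_s]\|^2$. Then, in nats,
$$I(X;Y_s)=\tfrac12\int_0^s\operatorname{mmse}(t)\,dt.$$

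Fix $F$ with $\|F(v)\|\le1$, $\operatorname{Var}F\ge1/2$ and $\mathcal E(F)\le\tau^3/d$. Since $\operatorname{Var}F\le4(1-\mu_v)$, no node has mass above $7/8$. Hence some set has mass in $[1/8,7/8]$, and its cut is at most 1. By enlarging $C$, we may assume $\tau\le10^{-12}$. Set
$$K=\frac{\ln(16L)}\tau,\qquad s_0=d\,\tau^{-1/4},\qquad s_1=d\,\tau^{-1/2},\qquad\delta=\frac\tau{\sqrt d}.$$

Let $p_v$ be the density of $\sqrt{s_1}F(v)+Z$. Put $p=\sum_v\mu_vp_v$ and $r_v=p_v/p$. Call $v$ *light* if
$$\alpha_v:=\int(p_v-Kp)_+\ge\tfrac14.$$
We first cover the light nodes by small random sets. We then round the other nodes after smoothing the embedding.

**Step 1: covering the light nodes.** Let $B=1/\mu_{\min}$, so that $r_v\le B$. Draw $Y\sim p$ and, independently, $\xi$ uniform on $[K,K+B]$. Define
$$P=\{v:\ r_v(Y)>\xi\}.$$
Since $\sum_v\mu_vr_v=1$, we always have $\operatorname{cut}_\ell(P)\le\mu(P)\le1/K$. Also, $\Pr(v\in P)=\alpha_v/B$. By Pinsker's inequality,
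$$\Pr(P\text{ separates }u,v)\le\frac1B\int|p_u-p_v|\le\frac{\sqrt{s_1}}B\|F(u)-F(v)\|.$$
Each layer has total weight at most 1, so the Cauchy–Schwarz inequality gives
$$\mathbb E\operatorname{cut}_\ell(P)\le\sqrt{s_1\mathcal E(F)}/B\le\tau^{5/4}/B.$$

Draw $k=\lceil4B\ln(1/\tau)\rceil$ independent copies $P_1,\dots,P_k$, and let $X_\ell=\sum_i\operatorname{cut}_\ell(P_i)$. Then $\mathbb EX_\ell\le5\tau^{5/4}\ln(1/\tau)\le8\tau$. Using $e^x\le1+(e-1)x$ on $[0,1]$, we obtain $\mathbb Ee^{KX_\ell}\le e^{14K\tau}$. Thus
$$\Pr(X_\ell>15\tau)\le e^{-K\tau}=\frac1{16L}.$$
A light node is left uncovered with probability at most $e^{-k/(4B)}\le\tau$. By Markov's inequality and a union bound, there is an outcome in which every $X_\ell\le15\tau$ and the uncovered light nodes have mass at most $2\tau$. Fix this outcome.

Each partial union $U_i=P_1\cup\dots\cup P_i$ has cut at most $15\tau$, and the masses of these unions grow in steps of at most $1/K\le\tau$. If $\mu(U_k)\ge1/100$, then some $U_i$ is balanced and we are done. Otherwise, let $V_0$ consist of $U_k$ and all light nodes. Then
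$$\operatorname{cut}(V_0)\le17\tau,\qquad\mu(V_0)\le1/50. \tag{S5}$$
Let $V_1=V\setminus V_0$, and let $\nu$ be $\mu$ conditioned on $V_1$. Since $\|F\|\le1$,
$$\operatorname{Var}_\nu F\ge\operatorname{Var}F-4\mu(V_0)\ge0.4.$$

**Step 2: choosing a scale.** Let $v\in V_1$. Because $\alpha_v\ge\frac12\Pr_{Y\sim p_v}(r_v(Y)\ge2K)$, this probability is below $1/2$. With $\Delta_u=\sqrt{s_1}(F(u)-F(v))$, we have
$$-\ln r_v\big(\sqrt{s_1}F(v)+z\big)=\ln\sum_u\mu_u\exp\big(\langle z,\Delta_u\rangle-\|\Delta_u\|^2/2\big),$$
which is convex in $z$. By Fact 1, $\ln r_v(Y)$ is at least its mean with probability at least $1/2$ under $p_v$. That mean is $\mathrm{KL}(p_v\|p)$. Therefore
$$\mathrm{KL}(p_v\|p)\le\ln(2K)\le2d\ln(1/\tau).$$

Take $X=F(v)$ with $v\sim\nu$. Mutual information is at most the average divergence from any fixed output law, so $I(X;Y_{s_1})\le2d\ln(1/\tau)$. Since $\ln(s_1/s_0)=\frac14\ln(1/\tau)$, Fact 2 provides $s\in[s_0,s_1]$ with
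$$s\cdot\operatorname{mmse}(s)\le16d,\qquad\text{and hence}\qquad\operatorname{mmse}(s)\le16\tau^{1/4}. \tag{S6}$$

**Step 3: smoothing.** Let $\eta(y)=\mathbb E[X\mid Y_s=y]$. For $v\in V_1$, let $\tilde F(v)$ and $\Sigma_v$ be the mean and covariance of $\eta(\sqrt sF(v)+Z)$. Then $\|\tilde F(v)\|\le1$, and
$$\sum_v\nu_v\big(\|\tilde F(v)-F(v)\|^2+\operatorname{tr}\Sigma_v\big)=\operatorname{mmse}(s). \tag{S7}$$
In particular, $(\operatorname{Var}_\nu\tilde F)^{1/2}\ge\sqrt{0.4}-4\tau^{1/8}\ge1/2$.

For a vector $g$, put $f=\langle g,\tilde F\rangle$. We bound its increments by the argument of [21]. Under the law of $\sqrt sF(v)+Z$, the difference $f(u)-f(v)$ is the covariance of $\langle g,\eta\rangle$ with the likelihood ratio of $u$ to $v$. That ratio has variance $e^{s\|F(u)-F(v)\|^2}-1$. Since $s\delta^2\le1$, the Cauchy–Schwarz inequality gives, for $u,v\in V_1$,
$$\|F(u)-F(v)\|\le\delta\quad\Longrightarrow\quad|f(u)-f(v)|\le a_v:=\delta\sqrt{2s\,g^T\Sigma_vg}. \tag{S8}$$

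**Step 4: rounding.** Let $g$ be a standard Gaussian vector and $t$ an independent standard normal variable. Define
$$S=\{v\in V_1:\ f(v)>t\},\qquad A=\{v\in V_1:\ |f(v)-t|\le a_v\}.$$
By (S6), (S7) and Jensen's inequality, $\mathbb E\sum_v\nu_va_v\le\delta\sqrt{32d}=\sqrt{32}\,\tau$. The density of $t$ is at most $0.4$, so $\mathbb E\mu(A)\le5\tau$. Thus $\mu(A)>250\tau$ with probability at most $0.02$.

The set $S$ is a random hyperplane cut of the vectors $(\tilde F(v),-1)$. Two such vectors are separated with probability equal to their angle divided by $\pi$ [22]. They have norms at most $\sqrt2$ and span a parallelogram of area at least $\|\tilde F(u)-\tilde F(v)\|$. Their angle is therefore at least
$$\tfrac12\|\tilde F(u)-\tilde F(v)\|\ge\tfrac14\|\tilde F(u)-\tilde F(v)\|^2.$$
Consequently,
$$\mathbb E\big[\nu(S)(1-\nu(S))\big]\ge\frac{\operatorname{Var}_\nu\tilde F}{4\pi}\ge\frac1{51}.$$
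The quantity in brackets is at most $1/4$, so it is at least $1/100$ with probability above $0.03$. Hence there is an outcome in which $S$ is balanced and $\mu(A)\le250\tau$.

In any layer, the edges leaving $S$ are of three kinds.

- Edges ending in $V_0$ have weight at most $17\tau$, by (S5).
- Edges inside $V_1$ with $\|F(u)-F(v)\|>\delta$ have weight at most $\mathcal E(F)/\delta^2\le\tau$.
- All other cut edges touch $A$, by (S8). They have weight at most $250\tau$, by (1).

Thus $\operatorname{cut}(S)\le268\tau$. ∎

### E. Proof of Theorem 4(b)

We first construct, for each integer $D\ge1$, a graph with $L_0$ layers such that
$$\theta^*\le\frac{160\tau^3}D,\qquad\min_{S\text{ balanced}}\operatorname{cut}(S)\ge\frac{\kappa\tau}{200},\qquad\ln\ln(16L_0)\le C_1D\ln\frac1\tau. \tag{S9}$$
Here $\kappa$ and $C_1$ are absolute constants.

*Nodes.* Divide the torus $(\mathbb R/\mathbb Z)^D$ into a grid of equal cubes of diameter at most $\tau^{3/2}$. The cubes are the nodes, and $\mu$ is volume. Map the cube with center $x$ to
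$$F(x)=D^{-1/2}\big(e^{2\pi ix_1},\dots,e^{2\pi ix_D}\big)\in\mathbb R^{2D}.$$
Then $\|F\|=1$ and $\operatorname{Var}F=1$. As a function of $x$, the map $F$ is $(2\pi/\sqrt D)$-Lipschitz.

*A matching layer for a balanced set.* Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [23] states that the $r$-neighborhood of a set of Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+r)$. Applying $\Phi$ to each coordinate is a 1-Lipschitz map that carries Gaussian measure to volume on the torus. So the same inequality holds on the torus.

Let $\kappa=\min\{1/400,\ \Phi'(\Phi^{-1}(1/400))\}$. It follows that two sets of volume at least $1/400$, at distance more than $\tau$, leave volume at least $\kappa\tau$ uncovered.

Given a balanced set $A$, join each cube of $A$ to the cubes of its complement within distance $\tau$. Every vertex cover of this bipartite graph has mass at least $\kappa\tau$. Otherwise, deleting the cover would leave two sets that contradict the previous paragraph. By König's theorem, there is a matching of at least $\kappa\tau n$ edges.

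Give these edges equal weights with total $\kappa\tau$, and call the result $W^A$. This layer satisfies (1). Matched centers are within distance $2\tau$, so its energy on $F$ is at most $160\tau^3/D$. By (1), every set $S$ has cut weight at least
$$\kappa\tau-\mu(S\triangle A) \tag{S10}$$
in $W^A$.

*A smoothing layer.* Let $x$ be uniform on the torus and $y=x+\sqrt{\tau^3/D}\,Z$. Set $W^{(0)}_{uv}=\Pr(x\in u,\ y\in v)$ for $u\ne v$. This layer is symmetric and satisfies (1). Its energy on $F$ is at most $8\pi^2\tau^3/D$. By Parseval's identity,
$$\operatorname{cut}_0(S)=\sum_{k\in\mathbb Z^D}\big(1-e^{-2\pi^2\tau^3\|k\|^2/D}\big)\,|\widehat{\mathbf 1_S}(k)|^2\ge\tfrac12\|\mathbf 1_S-\Pi\mathbf 1_S\|_2^2, \tag{S11}$$
where $\Pi$ projects onto the frequencies with $\|k\|^2\le D/\tau^3$. The number $Q$ of these frequencies satisfies
$$Q\le e^D\Big(\sum_{j\in\mathbb Z}e^{-\tau^3j^2}\Big)^D\le(8\tau^{-3/2})^D.$$

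*Selecting the layers.* Among balanced sets with $\operatorname{cut}_0(S)\le\kappa\tau/200$, choose a maximal family $\mathcal A$ whose pairwise symmetric differences have mass above $\kappa\tau/2$. By (S11), the functions $\Pi\mathbf 1_A$ for $A\in\mathcal A$ are at mutual distance at least
$$\sqrt{\kappa\tau/2}-2\sqrt{\kappa\tau/100}\ge\tfrac12\sqrt{\kappa\tau}.$$
They lie in the unit ball of a real space of dimension $Q$. Comparing volumes gives $|\mathcal A|\le(1+4/\sqrt{\kappa\tau})^Q$.

Use the layers $W^{(0)}$ and $W^A$ for $A\in\mathcal A$. Their number $L_0=1+|\mathcal A|$ satisfies the last bound in (S9). A balanced set either has $\operatorname{cut}_0(S)>\kappa\tau/200$, or is within mass $\kappa\tau/2$ of some $A\in\mathcal A$. In the second case, (S10) gives a cut of at least $\kappa\tau/2$. This proves (S9).

*Choosing the dimension.* Suppose first that $H\ge C_1\ln(1/\tau)$, and take
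$$D=\Big\lfloor\frac{H}{C_1\ln(1/\tau)}\Big\rfloor.$$
Then $L_0\le L$ and $d\le(1+2C_1)D$.

If instead $H<C_1\ln(1/\tau)$, then $d\le1+C_1$. In this case use the cycle of Sec. VI-A with $M=\lceil1/\tau\rceil\le L$.

In both cases we have a graph with at most $L$ layers, with $\theta^*=O(\tau^3/d)$, and with $\operatorname{cut}(S)=\Omega(\tau)$ for every balanced set. Add empty layers to reach $L$, and scale all weights down by an absolute constant. This proves Theorem 4(b). ∎
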